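\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Qcal}{\mathcal Q}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Optimization of the total population for small diffusion:\\
isoperimetry versus fragmentation\\ under Gompertz and other concave growth laws}
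\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize the total population for the equation $-d\Delta u=f(u)-m(x)u$ with Neumann conditions, among removal rates $0\le m\le\kappa$ with prescribed integral. The domain is a bounded $C^2$ domain or a box in $\R^n$, $n\ge2$. For Gompertz growth with constant coefficients we determine the singular limit $d\to0^+$. The population deficit, divided by $\sqrt d$, $\Gamma$-converges to a positive multiple of the relative perimeter. Up to subsequences, the maximizers converge to an isoperimetric region, and they eventually coincide with their limit away from its interface.

For a general strictly concave law, under a nondegeneracy assumption, we introduce a number that depends neither on the domain nor on the budget. Maximizers converge to isoperimetric regions when it is positive, and they fragment when it is negative. Two sharp thresholds follow. For the Richards laws $u(1-u^\theta)/\theta$ and small $\kappa$, the transition occurs at $\theta=1/3$. For the logistic equation with resources between $-b$ and $1$, there is $b_*(n)\in[1/2,1)$ such that maximizers fragment for $0<b<b_*$ and become isoperimetric for $b>b_*$.
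\end{abstract}

\section{Introduction}

When a population grows, disperses and is removed at a rate that varies in space, its size at equilibrium depends on where the removal takes place. The population may be a tumor under treatment, a harvested stock, or a species whose habitat is partly hostile. A common model for these situations is
\begin{equation}\label{P}
\begin{cases}
-d\Delta u=f(u)-m(x)u&\text{in }\Omega,\\
\partial_\nu u=0&\text{on }\partial\Omega,
\end{cases}
\end{equation}
where $d>0$ is the diffusion rate and $f$ is the growth law. Throughout the paper $n\ge2$, and $\Omega\subset\R^n$ is a bounded connected open set which is either of class $C^2$ or a rectangular box. The control $m$ belongs to
\[
\Mcal:=\Big\{0\le m\le\kappa,\ \int_\Omega m=M\Big\},\qquad\text{where }\kappa>0\text{ and }V:=\frac M\kappa\in(0,|\Omega|).
\]
The \emph{state} $u$ is the positive solution of \eqref{P}, or zero if there is none. We study the problem
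\begin{equation}\label{max}
\max_{m\in\Mcal}J_d(m),\qquad J_d(m):=\int_\Omega u .
\end{equation}

The most studied case is the logistic law $f(u)=u(1-u)$ with $\kappa=1$, in which the resource $1-m$ is nonnegative. This line of research starts from the work of Lou \cite{Lou}. Maximizers are bang-bang \cite{MNP2}, and the regularity of their boundaries is studied in \cite{FMP}. In dimension one they are concentrated when $d$ is large \cite{MNP1}. As $d\to0^+$ they fragment: their $BV$ norm diverges \cite{MRB,HK}, and in a cube it is at least of order $d^{-1/2}$ \cite{MNP2}.

Bulai, Gladiali and Pellacci \cite{BGP} recently considered the Gompertz law $f(u)=su\ln(K/u)$. They proved that maximizers are bang-bang. In dimension one, for constant coefficients and large $d$, they showed that the optimal set is an interval touching the boundary. Their simulations show no fragmentation for small $d$, and in a square they produce a set close to a quarter of a disk. They propose the singular limit $d\to0^+$ as an open problem. Our first result solves this problem for constant coefficients. It involves the isoperimetric profile
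\[
I_\Omega(V):=\min\{P(E;\Omega):E\subset\Omega,\ |E|=V\}.
\]
We call the minimizers \emph{isoperimetric regions}. The \emph{interface} $\Sigma_E$ is the closure of $\Omega\cap\partial^*E$.

\begin{theorem}\label{th:gomp}
Let $f(u)=su\ln(K/u)$, where $s$ and $K$ are positive constants. For every $\kappa>0$ there is $\sigma=\sigma(s,\kappa,n)>0$ such that
\[
\max_{\Mcal}J_d=K\Big(|\Omega|-(1-e^{-\kappa/s})V-\sigma I_\Omega(V)\sqrt d+o(\sqrt d)\Big)\qquad\text{as }d\to0^+ .
\]
Let $d_k\to0^+$ and let $m_k^*$ maximize $J_{d_k}$. Then, along a subsequence, $m^*_k\to\kappa\chi_E$ in $L^1(\Omega)$, where $E$ is an isoperimetric region of volume $V$. Along this subsequence, for every $r>0$ and all large $k$,
\begin{equation}\label{exact}
m_k^*=\kappa\chi_E\quad\text{a.e. in }\{x\in\Omega:\dist(x,\Sigma_E)\ge r\}.
\end{equation}
\end{theorem}

In the unit square, the isoperimetric regions are quarter disks centered at a corner when $V<1/\pi$, and strips along a side when $1/\pi<V<1-1/\pi$. This follows by reflection from the case of the flat torus \cite{HHM}. Theorem \ref{th:gomp} therefore explains the computation in \cite{BGP}, where $V=0.2$.

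It is natural to ask why the Gompertz and logistic laws behave in opposite ways, and where the transition lies. We answer for a general concave law, with carrying capacity normalized to $1$. Let $a\in[0,1)$ be the largest zero of $f(t)-\kappa t$. We assume
\begin{equation}\label{H}\tag{H}
\begin{aligned}
&f\in C([0,\infty))\cap C^2((0,\infty)),\qquad f(0)=f(1)=0,\qquad f''<0;\\
&\text{if }a=0,\text{ then also }f\in C^2([0,\infty)),\quad f''(0)<0\quad\text{and}\quad\kappa>f'(0).
\end{aligned}
\end{equation}
The constants $1$ and $a$ are the states of $m\equiv0$ and $m\equiv\kappa$. Their relaxation rates
\[
\lambda_0:=-f'(1),\qquad\lambda_1:=\kappa-f'(a)
\]
are positive. Without diffusion, every bang-bang control in $\Mcal$ gives the same population
\[
J_0:=|\Omega|-(1-a)V .
\]

\begin{theorem}\label{th:alt}
Assume \eqref{H}. The real number $\gamma=\gamma(f,\kappa,n)$ defined in \eqref{gamma}, which does not depend on $\Omega$ or $M$, has the following properties.
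\begin{enumerate}[(i)]
\item Let $\gamma>0$. There is $\sigma=\sigma(f,\kappa,n)>0$ such that, as $d\to0^+$, the functionals $(J_0-J_d)/\sqrt d$ $\Gamma$-converge on $\Mcal$, in the $L^1$ topology, to the functional equal to $\sigma P(E;\Omega)$ if $m=\kappa\chi_E$ and to $+\infty$ otherwise. Moreover
\[
\max_\Mcal J_d=J_0-\sigma I_\Omega(V)\sqrt d+o(\sqrt d),
\]
and maximizers converge in $L^1$, up to subsequences, to $\kappa\chi_E$ with $E$ an isoperimetric region.
\item If $\gamma>0$ and $a>0$, every such convergent sequence of maximizers satisfies \eqref{exact}.
\item Let $\gamma<0$. There is $c>0$ such that, for all small $d$, $\max_\Mcal J_d\ge J_0+c$ and every maximizer $m^*$ satisfies
\[
\|m^*-\kappa\chi_E\|_1+\sqrt d\,P(E;\Omega)\ge c\qquad\text{for every measurable }E\subset\Omega .
\]
In particular, a bang-bang maximizer has perimeter at least $c/\sqrt d$.
\end{enumerate}
\end{theorem}

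The next result determines the sign of $\gamma$ in two general situations.

\begin{theorem}\label{th:sign}
Assume \eqref{H}.
\begin{enumerate}[(i)]
\item If $\lambda_1\ge\lambda_0$, then $\gamma>0$.
\item Suppose that $\beta:=f''(1)/f'(1)\ne4/3$. There is $\kappa_0=\kappa_0(f)>0$ such that, for $\kappa<\kappa_0$, $\gamma$ is nonzero and has the sign of $4/3-\beta$. If $\beta<4/3$, then
\[
\sigma=\Big(\frac{4-3\beta}{8}+o(1)\Big)\frac{\kappa^2}{\lambda_0^{5/2}}\qquad\text{as }\kappa\to0^+ .
\]
\end{enumerate}
\end{theorem}

The Gompertz law is an equality case of (i), since $\lambda_0=\lambda_1=s$. More generally, consider the Richards laws $f(t)=t(1-t^\theta)/\theta$ with $\theta>-1$. They include the von Bertalanffy law ($\theta=-1/3$), the Gompertz law ($\theta\to0$) and the logistic law ($\theta=1$). Here $\lambda_0=1$, $\beta=1+\theta$, and $\lambda_1=1-\theta\kappa$ when $\theta\kappa<1$. So the limit is isoperimetric for every $\kappa$ if $\theta\le0$. For small $\kappa$, it is isoperimetric if $\theta<1/3$, while maximizers fragment if $\theta>1/3$.

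The transition also occurs within the logistic model, once the resource may change sign. Taking $f(t)=t(1-t)$, $\kappa=1+b$ and $q=1-m$, problem \eqref{max} becomes
\begin{equation}\label{logistic}
\max\Big\{\int_\Omega u\ :\ -d\Delta u=u(q-u),\quad-b\le q\le1,\quad\int_\Omega q=|\Omega|-M\Big\}.
\end{equation}

\begin{theorem}\label{th:log}
There is $b_*=b_*(n)\in[1/2,1)$ such that, for problem \eqref{logistic}, $\gamma<0$ if $0<b<b_*$ and $\gamma>0$ if $b>b_*$. Hence, as $d\to0^+$, maximizers fragment in the first case, and converge up to subsequences to isoperimetric regions in the second.
\end{theorem}

The main difficulty is that $J_d$ is not the energy of \eqref{P}. We write $J_0-J_d$ as the integral of a density which may change sign but is dominated by the energy density. We then prove that both densities depend locally on the control, even when the population is close to extinction. This reduces the question to an inequality on the unit cube, whose best constant is $\gamma$. The value $4/3$ comes from a sharp inequality for the resolvent of the Laplacian (Lemma \ref{le:32}).

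Several ideas are borrowed. Mazari, Nadin and Privat \cite{MNP2} compared the energy of \eqref{P} with the perimeter, in the spirit of Modica \cite{Mod}, and Theorem \ref{th:alt}(iii) extends their lower bound. Perimeter limits of functionals with an indefinite density, under a condition given by an interpolation inequality, were obtained for second order phase transition models in \cite{CDFL,CSZ}. The lower bound uses the blow-up method of Fonseca and M\"uller \cite{FM}, and \eqref{exact} rests on a density argument in the tradition of \cite{CC}. The condition $\lambda_1\ge\lambda_0$ is related to the role played in \cite{DNZ,GHN} by the correlation between growth rate and carrying capacity. The questions that we leave open, among them the case $\gamma=0$ and variable coefficients, are listed in Remark \ref{rem:open}.

\medskip
Section \ref{se:ell} introduces the two densities and the constants $\gamma$ and $\sigma$. Section \ref{se:loc} contains the locality estimate. Parts (i) and (iii) of Theorem \ref{th:alt} are proved in Section \ref{se:asy}, and part (ii) in Section \ref{se:exact}. In Section \ref{se:sign} we prove the other three theorems. Section \ref{se:mono} shows that, under Gompertz growth, $J_d(m)$ is monotone in $d$.

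\medskip
\noindent{\bf Notation.}
\begin{itemize}
\item $\|\cdot\|_1$ is the $L^1$ norm and $\chi_E$ is the characteristic function of $E$. The relative perimeter and the reduced boundary are $P(E;\Omega)$ and $\partial^*E$; see \cite{Mag}.
\item $Q:=(-\frac12,\frac12)^n$ and $Q^-:=Q\cap\{x_n<0\}$.
\item $\eps:=\sqrt d$ and $\rho:=m/\kappa$. From now on a \emph{control} is any measurable $\rho$ with values in $[0,1]$. The constraint $\int_\Omega\rho=V$ is imposed only when stated.
\item $c$ and $C$ denote positive constants that do not depend on $\eps$ or on the control.
\end{itemize}

\section{The elliptic problem}\label{se:ell}

We always assume \eqref{H}. Set $F(t,\rho):=f(t)-\kappa\rho t$ and $g(t):=f(t)/t$. Then $g\in C^1([a,1])$ and $g'\le-c$ on $[a,1]$. The potentials
\[
W_0(t):=\int_t^1f(\tau)\,d\tau,\qquad W_1(t):=\int_a^t(\kappa\tau-f(\tau))\,d\tau
\]
are comparable on $[a,1]$ to $(1-t)^2$ and $(t-a)^2$, respectively. For $v\in H^1(\Omega;[a,1])$ define
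\begin{align*}
D(v,\rho)&:=\frac{\eps^2}2|\nabla v|^2+(1-\rho)W_0(v)+\rho W_1(v),\\
N_i(v,\rho)&:=(1-\rho)(1-v)^i+\rho(v-a)^i,\qquad i=1,2 .
\end{align*}
We omit the arguments when they are clear. Pointwise,
\begin{equation}\label{basic}
cD\le\eps^2|\nabla v|^2+N_2\le CD,\qquad N_1^2\le N_2\le N_1,\qquad|F(v,\rho)|+|1-(1-a)\rho-v|\le CN_1 .
\end{equation}
The following facts are classical; see \cite{BO,CaCo}.

\begin{proposition}\label{pr:state}
The state $u$ of a control $\rho$ is the unique minimizer of $\int_\Omega D(\cdot,\rho)$ in $H^1(\Omega;[a,1])$. It belongs to $C^1(\overline\Omega)$, it is nonincreasing with respect to $m=\kappa\rho$, and
\begin{equation}\label{stab}
\int_\Omega\eps^2|\nabla\phi|^2+(\kappa\rho-g(u))\phi^2\ge0\qquad\text{for all }\phi\in H^1(\Omega).
\end{equation}
If $\Omega$ is a cube, then $\eps|\nabla u|\le C$. Finally, the maximum in \eqref{max} is attained.
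\end{proposition}

\begin{proof}
The constants $a$ and $1$ are a subsolution and a supersolution, so a minimizer solves \eqref{P}. It is either positive or identically zero. A positive solution is unique because $g$ is decreasing. It is a principal eigenfunction, with eigenvalue $0$, of the form in \eqref{stab}. If instead $0$ is a minimizer, then \eqref{stab} is its second variation, and this excludes positive solutions. Monotonicity follows by comparison. On a box, even reflection gives a bounded solution on $\R^n$, to which interior estimates apply at scale $\eps$. Since the minimizer is unique, it depends continuously in $L^2$ on $\rho$ for the weak-$*$ topology, and a maximizer exists.
\end{proof}

For the state $u$ of $\rho$ in $\Omega$, define the \emph{energy} and the \emph{deficit}
\[
\Dcal_\eps(\rho;\Omega):=\int_\Omega D(u,\rho),\qquad\Gcal_\eps(\rho;\Omega):=\int_\Omega\big(1-(1-a)\rho-u\big).
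\]
We omit $\Omega$ when no confusion can arise. On $\Mcal$ we have $J_d=J_0-\Gcal_\eps$, so maximizing the population means minimizing the deficit.

Let $\ell$ be the affine function with $\ell(1)=1/\lambda_0$ and $\ell(a)=1/\lambda_1$. Testing \eqref{P} with $\ell(u)$ gives
\begin{equation}\label{G}
\Gcal_\eps(\rho;\Omega)=\int_\Omega G(u,\rho),\qquad G(v,\rho):=\ell'\eps^2|\nabla v|^2+(1-\rho)H_0(v)+\rho H_1(v),
\end{equation}
where
\[
H_0(t):=1-t-\ell(t)f(t),\qquad H_1(t):=\ell(t)(\kappa t-f(t))-(t-a).
\]
By the choice of $\ell$, $H_0(1)=H_0'(1)=0$ and $H_1(a)=H_1'(a)=0$. Hence, for a fixed control and $w=v-\tilde v$,
\begin{gather}
|G(v)|\le CD(v),\label{dom}\\
|G(v)-G(\tilde v)|+|D(v)-D(\tilde v)|\le C\big(D(v)+D(\tilde v)\big)^{1/2}\big(|w|+\eps|\nabla w|\big).\label{lip}
\end{gather}
The energy vanishes only for $\rho\equiv0$ and $\rho\equiv1$. We define
\begin{align}
\gamma&:=\inf\Big\{\frac{\Gcal_\eps(\rho;Q)}{\Dcal_\eps(\rho;Q)}\ :\ \eps>0,\ \rho\not\equiv0,\ \rho\not\equiv1\Big\},\label{gamma}\\
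\sigma&:=\inf\Big\{\liminf_k\eps_k^{-1}\Gcal_{\eps_k}(\rho_k;Q)\ :\ \eps_k\to0,\ \rho_k\to\chi_{Q^-}\text{ in }L^1(Q)\Big\}.\label{sigma}
\end{align}
By \eqref{dom}, $\gamma$ is finite. By scaling, $\Gcal_\eps\ge\gamma\Dcal_\eps$ on every cube.

\begin{lemma}\label{le:MM}
For every $\eps>0$ and every control $\rho$, with constants depending on $\Omega$,
\begin{equation}\label{MM}
c\,\Dcal_\eps(\rho)\le\inf_{S\subset\Omega}\big\{\|\rho-\chi_S\|_1+\eps P(S;\Omega)\big\}\le C\,\Dcal_\eps(\rho).
\end{equation}
If $A:=\min\{\int_\Omega\rho,\int_\Omega(1-\rho)\}\le|\Omega|/3$, then
\begin{equation}\label{isop}
\Dcal_\eps(\rho)\ge c\,\psi_\eps(A),\qquad\text{where }\psi_\eps(A):=\min\{A,\eps A^{1-1/n}\}.
\end{equation}
\end{lemma}

\begin{proof}
Given $S$, extend $\chi_S$ to a function on $\R^n$ with values in $[0,1]$ and total variation at most $CP(S;\Omega)$. Let $z$ be its mollification at scale $\eps$. Then $\eps|\nabla z|\le C$ and $\int_\Omega(\eps|\nabla z|+|z-\chi_S|)\le C\eps P(S;\Omega)$. The competitor $1-(1-a)z$ gives the first inequality.

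Conversely, let $z=(1-u)/(1-a)$. On $\{\frac14<z<\frac34\}$ we have $D\ge c\eps|\nabla z|$. By the coarea formula, there is $t\in(\frac14,\frac34)$ such that $S=\{z>t\}$ satisfies $\eps P(S;\Omega)\le C\Dcal_\eps(\rho)$. Also $|\rho-\chi_S|\le CN_2$. This proves \eqref{MM}.

For \eqref{isop}, suppose for instance that $A=\int_\Omega\rho$. Either $\|\rho-\chi_S\|_1\ge A/2$, or $A/2\le|S|\le|\Omega|/2$. In the second case we apply the relative isoperimetric inequality.
\end{proof}

By \eqref{MM} and compactness in $BV$, if $\eps_k\to0$ and $\Dcal_{\eps_k}(\rho_k)\le L\eps_k$, then a subsequence of $\rho_k$ converges in $L^1$ to some $\chi_E$ with $P(E;\Omega)\le CL$. Together with \eqref{dom} and \eqref{MM}, this shows that $0<\sigma<\infty$ when $\gamma>0$.

\section{A locality estimate}\label{se:loc}

When $a=0$, the linearization of \eqref{P} is not uniformly invertible, because the population can be close to extinction. The next lemma uses \eqref{stab} instead.

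Let $R$ be a closed cube and let $0<\delta\le\delta_0(n)$, with $\delta_0(n)$ small. Let $\Phi:R\to\overline\Omega$ be a $C^1$ embedding whose differential stays within distance $\delta$ of an orthogonal matrix. A face of $R$ is \emph{free} if its image is not contained in $\partial\Omega$. Let $\eta:R\to[0,1]$ be a Lipschitz function that vanishes on the free faces and satisfies $\eps^2|\nabla\eta|^2\le\delta$.

\begin{lemma}\label{le:loc}
Let $u$ be the state of $\rho$ in $\Omega$, and set $v:=u\circ\Phi$. Let $\tilde v$ be the state in $R$ of a control $\tilde\rho$ that agrees with $\rho\circ\Phi$ on $\{\eta>0\}$. Set $I:=\int_R\big(D(v,\rho\circ\Phi)+D(\tilde v,\tilde\rho)\big)$. Then, with $C=C(f,\kappa,n)$,
\begin{equation}\label{loc}
\int_{\{\eta=1\}}|G(v)-G(\tilde v)|+|D(v)-D(\tilde v)|\le C\delta^{1/4}I .
\end{equation}
\end{lemma}

\begin{proof}
All integrals below are over $\{\eta>0\}$. Let $w=v-\tilde v$ and $\|w\|^2:=\int(\eps^2|\nabla w|^2+w^2)$. By \eqref{basic}, $|w|\le C(N_1(v)+N_1(\tilde v))$, and hence $\|w\|^2\le CI$.

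Transported by $\Phi$ and extended by zero, $\eta w$ and $\eta^2w$ belong to $H^1(\Omega)$. The change of variables alters the coefficients in the weak form of \eqref{P} and in \eqref{stab} by $O(\delta)$. Since $F^2\le CD$, we may therefore treat $v$ as a state in $R$ when we use these two test functions, at the price of errors bounded by $C\delta I^{1/2}\|w\|\le C\delta I$.

Test both equations with $\eta^2w$ and subtract. Using $\nabla w\cdot\nabla(\eta^2w)=|\nabla(\eta w)|^2-w^2|\nabla\eta|^2$, we get
\begin{equation}\label{loc1}
\int\eps^2|\nabla(\eta w)|^2+\eta^2w\big(\kappa\tilde\rho w-f(v)+f(\tilde v)\big)\le C\delta I .
\end{equation}
Now write
\[
f(v)-f(\tilde v)=\frac{g(v)+g(\tilde v)}2\,w+\frac{v+\tilde v}2\,\big(g(v)-g(\tilde v)\big).
\]
Subtract from \eqref{loc1} the average of the two inequalities \eqref{stab} with $\phi=\eta w$. Since $g'\le-c$,
\begin{equation}\label{loc2}
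\int\eta^2(v+\tilde v)w^2\le C\delta I .
\end{equation}
For $t$ between $v$ and $\tilde v$ we have
\[
\kappa\tilde\rho-f'(t)=-(1-\tilde\rho)f'(t)+\tilde\rho(\kappa-f'(t))\ge\min\{\lambda_0,\lambda_1\}-C\big(N_1(v)+N_1(\tilde v)\big).
\]
Insert this in \eqref{loc1} through the mean value theorem. The Cauchy--Schwarz inequality, the bound $w^2\le v+\tilde v$ and \eqref{loc2} give
\[
\int\eps^2|\nabla(\eta w)|^2+\eta^2w^2\le C\delta I+CI^{1/2}\Big(\int\eta^4w^4\Big)^{1/2}\le C\delta^{1/2}I .
\]
The conclusion follows from \eqref{lip}.
\end{proof}

\begin{corollary}\label{co:loc}
In the same setting,
\begin{multline*}
\Big|\int_{\Phi(R)}G(u)-\Gcal_\eps(\rho\circ\Phi;R)\Big|+\Big|\int_{\Phi(R)}D(u)-\Dcal_\eps(\rho\circ\Phi;R)\Big|\\
\le C\delta^{1/4}\int_{\Phi(R)}D(u)+C\int_{\Phi(\{\eta<1\})}D(u).
\end{multline*}
\end{corollary}

\begin{proof}
Take $\tilde\rho=\rho\circ\Phi$. By minimality, $\int_RD(\tilde v)\le\int_RD(v)$. Hence $I\le2\int_RD(v)$ and, by \eqref{loc},
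\[
\int_{\{\eta<1\}}D(\tilde v)\le\int_{\{\eta<1\}}D(v)+C\delta^{1/4}I .
\]
It remains to use \eqref{loc} on $\{\eta=1\}$, to use \eqref{dom} on $\{\eta<1\}$, and to change variables.
\end{proof}

\section{Asymptotic study for small $d$}\label{se:asy}

We first transfer the inequality $\Gcal_\eps\ge\gamma\Dcal_\eps$ from cubes to $\Omega$, in a local form.

\begin{proposition}\label{pr:meas}
Let $\eps_k\to0$ and $t_k>0$, and let $u_k$ be the state of a control $\rho_k$. Suppose that $t_k^{-1}D(u_k)\,dx\rightharpoonup\nu$ and $t_k^{-1}G(u_k)\,dx\rightharpoonup\mu$ as finite measures on $\overline\Omega$. Then $\mu\ge\gamma\nu$.

If $\gamma>0$, there is consequently $\eps_0>0$ such that
\begin{equation}\label{coerc}
\Gcal_\eps(\rho;\Omega)\ge\frac\gamma2\,\Dcal_\eps(\rho;\Omega)\qquad\text{for all }\eps<\eps_0\text{ and all controls }\rho .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{dom}, $|\mu|\le C\nu$. Fix $\delta$. Every point of $\overline\Omega$ has a relative neighborhood $\Phi(U)$ of the following kind. The set $U$ is relatively open in $O=[0,\infty)^j\times\R^{n-j}$ for some $j$. The map $\Phi$ is a $C^1$ diffeomorphism that sends $U\cap\partial O$ into $\partial\Omega$, and its differential is $\delta$-close to an orthogonal matrix.

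Tile $O$ by a cubic grid and its dyadic refinements. Choose the mesh, and the translation along $\R^{n-j}$, so that $\nu$ gives no mass to the image of any grid hyperplane other than those bounding $O$. Almost every choice works.

Let $R\subset U$ be a closed grid cube. Apply Corollary \ref{co:loc} with a fixed $\eta$, use $\Gcal_{\eps_k}\ge\gamma\Dcal_{\eps_k}$ on $R$, and let $k\to\infty$. Then let $\{\eta<1\}$ shrink to the free faces, whose images are $\nu$-null. We obtain
\[
\mu(\Phi(R))\ge(\gamma-C\delta^{1/4})\,\nu(\Phi(R)).
\]
Every relatively open subset of $U$ is a countable union of such cubes with null overlaps. So $\mu\ge(\gamma-C\delta^{1/4})\nu$ on $\Phi(U)$, and hence on $\overline\Omega$. Now let $\delta\to0$.

If \eqref{coerc} failed along a sequence, the choice $t_k=\Dcal_{\eps_k}(\rho_k)$ would give, for a subsequence, $\nu(\overline\Omega)=1$ and $\mu(\overline\Omega)\le\gamma/2$. This contradicts $\mu\ge\gamma\nu$.
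\end{proof}

\begin{proposition}\label{pr:inf}
Let $\gamma>0$, $\eps_k\to0$ and $\Gcal_{\eps_k}(\rho_k)\le C\eps_k$. Along a subsequence, $\rho_k\to\chi_E$ in $L^1$ for a set $E$ of finite perimeter, the measures $\mu,\nu$ associated with $t_k=\eps_k$ exist, and
\begin{equation}\label{inf}
\lim_k\eps_k^{-1}\Gcal_{\eps_k}(\rho_k)=\mu(\overline\Omega)\ge\mu(\Omega\cap\partial^*E)\ge\sigma P(E;\Omega).
\end{equation}
\end{proposition}

\begin{proof}
Compactness follows from \eqref{coerc}, \eqref{dom} and Lemma \ref{le:MM}. Proposition \ref{pr:meas} gives $\mu\ge0$.

Let $x_0\in\Omega\cap\partial^*E$. Let $Q_r$ be the cube of side $r$ centered at $x_0$, with last axis along the outer normal to $E$. For all but countably many small $r$, $\nu(\partial Q_r)=0$. For these $r$ we apply Corollary \ref{co:loc} with $\Phi$ the identity and $\delta$ arbitrarily small, and find
\[
\frac{\mu(Q_r)}{r^{n-1}}=\lim_k\frac{\Gcal_{\eps_k}(\rho_k;Q_r)}{\eps_kr^{n-1}}=\lim_k\frac{\Gcal_{\eps_k/r}(\rho_k^r;Q)}{\eps_k/r},
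\]
where $\rho_k^r$ is $\rho_k$ rescaled to $Q$. By the blow-up property of the reduced boundary, $\rho_k^r\to\chi_{Q^-}$ when first $k\to\infty$ and then $r\to0$. A diagonal argument and \eqref{sigma} give $\liminf_{r\to0}\mu(Q_r)/r^{n-1}\ge\sigma$ along these radii. Since $P(E;Q_r)/r^{n-1}\to1$, differentiation of measures as in \cite{FM} shows that the density of $\mu$ with respect to $P(E;\cdot)$ is at least $\sigma$ almost everywhere.
\end{proof}

\begin{proposition}\label{pr:sup}
Let $\gamma>0$, and let $E\subset\Omega$ have finite perimeter and volume $V$. There are controls $\rho_\eps\to\chi_E$ in $L^1$ such that $\int_\Omega\rho_\eps=V$ and $\limsup_{\eps\to0}\eps^{-1}\Gcal_\eps(\rho_\eps)\le\sigma P(E;\Omega)$.
\end{proposition}

\begin{proof}
The set $E$ can be approximated, in $L^1$ and in relative perimeter, by sets $\Omega\cap\Pi$ of volume $V$, where $\Pi$ is a bounded polyhedral set and $\mathcal H^{n-1}(\partial\Pi\cap\partial\Omega)=0$; see \cite{Bal}. By a diagonal argument, it suffices to treat $E=\Omega\cap\Pi$ and to prove the bound up to an error $C\tau$. Here $\tau>0$ is small and $C$ does not depend on $\tau$.

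{\bf Step 1.} We build a cell. By a diagonal argument, some sequence $(\eps_k,\rho_k)$ attains the infimum in \eqref{sigma}. Let $u_k$ be its states, and apply Proposition \ref{pr:inf} in $Q$. All the inequalities in \eqref{inf} are equalities. Since $\mu\ge\gamma\nu$, the measure $\nu$ is concentrated on $Q\cap\{x_n=0\}$. So there is a Lipschitz cutoff $\eta$, compactly supported in $Q\cap\{|x_n|<\frac14\}$, such that for large $k$
\[
\int_{\{\eta<1\}}D(u_k)\le\tau\eps_k,\qquad\int_{\{\eta=1\}}G(u_k)\le(\sigma+C\tau)\eps_k,\qquad\int_QD(u_k)\le C\eps_k .
\]
By \eqref{basic}, $u_k\to1$ in $L^1(Q\cap\{x_n>\frac14\})$. This region therefore contains a layer $\{t<x_n<t+\eps_k\}$ on which the integral of $1-u_k$ is $o(\eps_k)$. For $x_n>t$, replace $\rho_k$ by $0$ and $u_k$ by $1-\zeta(x_n)(1-u_k)$, where $\zeta$ decreases linearly from $1$ to $0$ across the layer and vanishes above it. On the layer, the new energy density is at most $C(D(u_k)+1-u_k)$. Proceed in the same way in $\{x_n<-\frac14\}$, with the values $\rho=1$ and $u=a$.

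We obtain a pair $(\hat v,\hat\rho)$ with $\hat v$ Lipschitz, equal to $1$ on the top face and to $a$ on the bottom face. It agrees with $(u_k,\rho_k)$ on $\{\eta>0\}$, and $\int_{\{\eta<1\}}D(\hat v,\hat\rho)\le C\tau\eps_k$. Fix $k$ so large that all this holds and $\eps_k^2|\nabla\eta|^2\le\tau^4$.

{\bf Step 2.} We build the control. Let $h=\eps/\eps_k$. Along each face of $\Pi$, lay a slab of thickness $h$ made of copies of the cell. The copies are scaled by $h$, reflected across their lateral faces, and have their bottom side towards $\Pi$. Off the slabs, set $\rho=\chi_\Pi$ and $v=1-(1-a)\chi_\Pi$.

Let $Z$ be the union of the relative boundaries of the faces. For a suitable $L=L(\Pi)$, the construction defines a pair $(v,\rho)$ without ambiguity on $\{\dist(\cdot,Z)>Lh\}$. On the complement put $(v,\rho)=(1,0)$, and multiply $1-v$ by a cutoff on $\{Lh<\dist(\cdot,Z)<2Lh\}$ to keep $v$ Lipschitz. The density $D(v,\rho)$ is bounded independently of $\eps$, so the region $\{\dist(\cdot,Z)<2Lh\}$ carries energy $O(h^2)=o(\eps)$.

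We have $\int_\Omega\rho=V+O(h)$. Restore the constraint by switching $\rho$ on a ball of radius $O(h^{1/n})$, centered at a fixed interior point of $E$ or of $\Omega\setminus E$. Let $v$ make the corresponding transition in a shell of width $\eps$. Since $n\ge2$, this costs $o(\eps)$.

Call a cube of the slabs \emph{good} if it lies in $\Omega$ and its distance from $Z$ exceeds $2Lh$. There are $(P(E;\Omega)+o(1))h^{1-n}$ good cubes, and $o(h^{1-n})$ other cubes meet $\Omega$. Let $T$ be the union of the copies of $\{\eta=1\}$ in the good cubes. For small $\eps$,
\[
\int_{\Omega\setminus T}D(v)\le C\tau\eps,\qquad\int_TG(v)\le(\sigma P(E;\Omega)+C\tau)\eps,\qquad\int_\Omega D(v)\le C\eps .
\]

{\bf Step 3.} We pass from $v$ to the state $u$ of $\rho$ in $\Omega$. By minimality, $\int_\Omega D(u)\le\int_\Omega D(v)$. Apply Lemma \ref{le:loc} in each good cube, with $\delta=\tau^4$ and with $\tilde v$ the corresponding copy of $u_k$. Summing over the cubes,
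\[
\int_T|G(u)-G(v)|+|D(u)-D(v)|\le C\tau\eps .
\]
Therefore $\int_{\Omega\setminus T}D(u)\le\int_\Omega D(v)-\int_TD(u)\le C\tau\eps$. By \eqref{G} and \eqref{dom}, $\Gcal_\eps(\rho)\le(\sigma P(E;\Omega)+C\tau)\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:alt}, parts (i) and (iii)]
Propositions \ref{pr:inf} and \ref{pr:sup} give compactness and $\Gamma$-convergence. The convergence of the optimal values and of the maximizers follows. This proves (i).

Now let $\gamma<0$. Choose $\eps_1$ and $\rho_1$ with $\Gcal_{\eps_1}(\rho_1;Q)=-c_0<0$. Fix a closed cube in $\Omega$ whose side $l$ satisfies $l^n<\min\{V,|\Omega|-V\}$. Let $h=\eps/\eps_1$, and let $R$ be the concentric cube of side $h\lfloor l/h\rfloor$. Define $\rho$ on $R$ by reflected copies of $\rho_1$, scaled by $h$. On $\Omega\setminus R$ let $\rho=\chi_{\{x_1<t\}}$, where $t$ is chosen so that $\int_\Omega\rho=V$.

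The reflected copies of the state of $\rho_1$ minimize the energy in every cell, so they form the state $\tilde v$ of $\rho$ in $R$. Hence $\int_RG(\tilde v)=-c_0|R|$ and $D(\tilde v)\le C$. Let $\eta=\min\{1,\eps^{-1/2}\dist(\cdot,\partial R)\}$ on $R$, and let $T=\{\eta=1\}$. Using transitions of width $\eps$ near $\partial R$ and near $\{x_1=t\}$, we find $v\in H^1(\Omega;[a,1])$ with $v=\tilde v$ on $T$ and $\int_{\Omega\setminus T}D(v)=o(1)$.

The argument of Step 3, with the single cube $R$ and $\delta=\eps$, gives $\Gcal_\eps(\rho)=-c_0l^n+o(1)$. So every maximizer $\rho^*$ has $\Gcal_\eps(\rho^*)\le-c$ for small $\eps$. By \eqref{dom}, $\Dcal_\eps(\rho^*)\ge c$, and \eqref{MM} completes the proof.
\end{proof}

\section{Maximizers away from the interface}\label{se:exact}

In this section $a>0$ and $\eps\le1$. We shall remove a piece of a maximizer and restore the constraint by a deformation elsewhere. The next two lemmas estimate the effect of these operations.

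\begin{lemma}\label{le:def}
Let $X\in C_c^\infty(\Omega;\R^n)$ and $\Psi_t=\mathrm{id}+tX$. There are $t_X,C_X>0$ such that, for $|t|\le t_X$ and every control $\rho$,
\[
|\Gcal_\eps(\rho\circ\Psi_t^{-1})-\Gcal_\eps(\rho)|\le C_X|t|\,\Dcal_\eps(\rho).
\]
\end{lemma}

\begin{proof}
Repeat the proof of Lemma \ref{le:loc} with $\Omega$ in place of $R$, $\Phi=\Psi_t$, $\eta\equiv1$ and $\delta=C|t|$. Here $u$ is the state of $\rho\circ\Psi_t^{-1}$ and $\tilde v$ is the state of $\rho$. By minimality, $I\le C\Dcal_\eps(\rho)$. The right-hand sides of \eqref{loc1} and \eqref{loc2} can be replaced by $C\delta I^{1/2}\|w\|$. Since $v+\tilde v\ge2a$, inequality \eqref{loc2} bounds $\int w^2$, and then \eqref{loc1} bounds $\int\eps^2|\nabla w|^2$. Thus $\|w\|\le C\delta I^{1/2}$. We conclude by \eqref{G}, \eqref{lip} and a change of variables.
\end{proof}

We use the Gaussian bound \cite[Theorem 3.2.9]{Dav}. On a bounded Lipschitz domain, the Neumann heat kernel of $\dv(\bar u^2\nabla\,\cdot)$, with $a\le\bar u\le1$, is at most $C(1+t^{-n/2})\exp(-c|x-y|^2/t)$. The constants depend only on $a$ and on the domain.

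\begin{lemma}\label{le:add}
There are $c_2>0$ and a function $\Kcal\ge0$ with $\int_{\R^n}\Kcal(x)e^{c_2|x|}dx<\infty$ such that the following holds. Let $\rho$ be a control, $j\in\{0,1\}$, $\omega=|\rho-j|$, and let $B\subset\Omega$ be measurable. Let $\rho_1$ equal $\rho$ on $B$ and $j$ elsewhere. Let $\rho_2$ equal $j$ on $B$ and $\rho$ elsewhere. Then, with $\Kcal_\eps=\eps^{-n}\Kcal(\cdot/\eps)$,
\[
|\Gcal_\eps(\rho)-\Gcal_\eps(\rho_1)-\Gcal_\eps(\rho_2)|\le\int_B\int_{\Omega\setminus B}\Kcal_\eps(x-y)\,\omega(x)\omega(y)\,dy\,dx .
\]
\end{lemma}

\begin{proof}
We start with a comparison estimate. Let $\bar u$ be the state of a control $\bar\rho$. Let $v$ take values in $[a,1]$ and solve $-\eps^2\Delta v=F(v,\bar\rho)+\xi$ with Neumann conditions. Then $z=(v-\bar u)/\bar u$ satisfies
\[
-\eps^2\dv(\bar u^2\nabla z)+\bar uv\big(g(\bar u)-g(v)\big)=\bar u\xi .
\]
The second term is $z$ times a coefficient bounded below by $c_1:=a^3\min_{[a,1]}|g'|$. By the maximum principle,
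\begin{equation}\label{cmp}
|v-\bar u|\le\Rcal_{\bar u}|\xi|,\qquad\text{where }\Rcal_{\bar u}:=\big(c_1-\eps^2\dv(\bar u^2\nabla\,\cdot)\big)^{-1}.
\end{equation}

Let $u,u_1,u_2$ be the states of $\rho,\rho_1,\rho_2$, and let $U\in\{1,a\}$ be the state of the constant control $j$. Put $\omega_1=\omega\chi_B$, $\omega_2=\omega-\omega_1$, $w_1=u_1-U$ and $w_2=u-u_1$. Estimate \eqref{cmp} with $\bar u=u_1$ gives $|w_i|\le\kappa\Rcal\omega_i$, where $\Rcal=\Rcal_{u_1}$.

By monotonicity, $w_1$ and $w_2$ have the same sign. So $v:=U+w_2$ takes values in $[a,1]$. It solves the equation for $\rho_2$ with error
\[
\xi=F(u,\rho)-F(u_1,\rho_1)-F(v,\rho_2)+F(U,j),
\]
because $F(U,j)=0$. This is a second difference of $F$, so
\[
|\xi|\le C\big(|w_1||w_2|+\omega_1|w_2|+\omega_2|w_1|\big).
\]
Moreover $\Gcal_\eps(\rho)-\Gcal_\eps(\rho_1)-\Gcal_\eps(\rho_2)=\int_\Omega(u_2-v)$. By \eqref{cmp} with $\bar u=u_2$ and the symmetry of $\Rcal$, the absolute value of this quantity is at most
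\[
c_1^{-1}\int_\Omega|\xi|\le C\int_\Omega\omega_1(\Rcal+\Rcal^2)\omega_2 .
\]
Write $\Rcal$ and $\Rcal^2$ as Laplace transforms of the heat semigroup. The Gaussian bound gives the claim with
\[
\Kcal(x)=C\int_0^\infty(1+t)(1+t^{-n/2})e^{-c_1t-c|x|^2/t}\,dt .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:alt}, part (ii)]
Write $\rho=m_k^*/\kappa$ and $\eps=\sqrt{d_k}$. By part (i) and \eqref{coerc}, $\Dcal_\eps(\rho)\le C\eps$. Fix $x_0\in\overline\Omega\setminus\Sigma_E$, and let $B_r=\Omega\cap\{|x-x_0|<r\}$. For some $r_0>0$, $\chi_E$ is a.e. equal to a constant $j$ on $B_{2r_0}$. Set $\omega=|\rho-j|$ and $A(r)=\int_{B_r}\omega$. Then $A(r_0)\to0$ as $k\to\infty$. By compactness, it suffices to show that $A(r_0/4)=0$ for large $k$.

Choose $X\in C_c^\infty(\Omega\setminus\overline{B_{r_0}};\R^n)$ with $\int_E\dv X=1$. For $r\le r_0$, define $\rho_1,\rho_2$ as in Lemma \ref{le:add} with $B=B_r$. We have
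\[
\int_\Omega\rho_2\circ\Psi_t^{-1}=\int_\Omega\rho_2+(1+o(1))t+O(t^2).
\]
So for large $k$ there is $t$ with $|t|\le CA(r)$ for which this integral equals $V$. Also $\Dcal_\eps(\rho_2)\le C\eps$, as one sees by replacing $S$ with $S\setminus B_r$ or $S\cup B_r$ in \eqref{MM}. The optimality of $\rho$ and Lemma \ref{le:def} give
\[
\Gcal_\eps(\rho)\le\Gcal_\eps(\rho_2)+C\eps A(r).
\]
On the other hand, $\Gcal_\eps(\rho_1)\ge c\psi_\eps(A(r))$ by \eqref{coerc} and \eqref{isop}. Since $\eps\to0$ and $A(r_0)\to0$, we have $\eps A(r)\le o(1)\psi_\eps(A(r))$ uniformly in $r$. Lemma \ref{le:add} therefore yields, for large $k$ and all $r\le r_0$,
\begin{equation}\label{dens}
\psi_\eps(A(r))\le C\int_{B_r}\int_{\Omega\setminus B_r}\Kcal_\eps(x-y)\omega(x)\omega(y)\,dy\,dx\le C\int_{B_r}\omega(x)\,e^{-c_2(r-|x-x_0|)/\eps}dx .
\end{equation}
Define
\[
Y(r):=\int_{B_r}\omega(x)\big(1-e^{-c_2(r-|x-x_0|)/\eps}\big)dx\le A(r).
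\]
Then \eqref{dens} implies $\eps Y'\ge c\psi_\eps(Y)$. Suppose that $Y(r_0/2)\ge\eps^{n+1}$. Then $Y$ reaches $\eps^n$ within a further distance $C\eps\ln(1/\eps)$, and from there on $(Y^{1/n})'\ge c$. Thus $A(r_0)\ge cr_0^n$, which is false for large $k$.

Hence $Y(r_0/2)<\eps^{n+1}$, and so $A(r_0/3)\le2\eps^{n+1}$. Since $\Kcal$ is integrable and $0\le\omega\le1$, it follows that $\int_\Omega\Kcal_\eps(x-y)\omega(y)\,dy\to0$ uniformly for $x\in B_{r_0/4}$. Moreover $\psi_\eps(A)=A$ for $A\le\eps^n$. The first inequality in \eqref{dens} now reads $A(r_0/4)\le o(1)A(r_0/4)$, and the proof is complete.
\end{proof}

\section{Proof of Theorems \ref{th:gomp}, \ref{th:sign} and \ref{th:log}}\label{se:sign}

All the states in this section are taken in the unit cube $Q$.

\begin{lemma}\label{le:int}
Every state in $Q$ satisfies $\Dcal_\eps(\rho;Q)\le C\int_QN_2\le C\int_QN_1$.
\end{lemma}

\begin{proof}
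Let $z=(1-u)/(1-a)$ and test \eqref{P} with $z(1-z)(1-2z)$. This gives
\[
\eps^2\int_Q\big(1-6z(1-z)\big)|\nabla z|^2\le C\int_QN_1\,z(1-z).
\]
We have $z^2(1-z)^2\le CN_2$ and $\eps|\nabla z|\le C$. Hence
\[
\eps^2\int_Q|\nabla z|^2\le C\int_QN_2+C\int_QN_2^{1/2}\,\eps|\nabla z| .
\]
Young's inequality and \eqref{basic} conclude the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sign}(i) and of Theorem \ref{th:gomp}]
If $\lambda_1\ge\lambda_0$, then $\ell'\ge0$ and $1/\lambda_1\le\ell\le1/\lambda_0$ on $[a,1]$. On this interval $f(t)\ge0$, $\kappa t-f(t)\ge0$ and $f''\le-c$. Therefore
\[
H_0(t)\ge1-t-\frac{f(t)}{\lambda_0}\ge c(1-t)^2,\qquad H_1(t)\ge\frac{\kappa t-f(t)}{\lambda_1}-(t-a)\ge c(t-a)^2 .
\]
So $G\ge cN_2$, and $\gamma>0$ by Lemma \ref{le:int}.

For the Gompertz law, replace $u$ by $u/K$. Then $f(t)=-st\ln t$, $a=e^{-\kappa/s}>0$ and $\lambda_0=\lambda_1=s$. Theorem \ref{th:gomp} follows from Theorem \ref{th:alt}(i) and (ii).
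\end{proof}

\subsection{Weak removal}

For $\delta>0$, let $\Rcal=(1-\delta^2\Delta)^{-1}$ with Neumann conditions on $Q$. Given a control $\rho$, set
\[
y:=\Rcal\rho,\qquad\Pcal_\delta(\rho):=\int_Q\rho(1-y),\qquad\Qcal_\delta(\rho):=\int_Qy(1-y)=\int_Q\rho(1-\Rcal^2\rho).
\]
The functional $\Pcal_\delta$ is the nonlocal perimeter studied by Mellet and Wu \cite{MW}. For $\rho=\chi_{Q^-}$, the function $y-\frac12$ is odd in $x_n$, and $y=\frac12\cosh(\frac{1-2x_n}{2\delta})/\cosh(\frac1{2\delta})$ for $x_n>0$. Hence
\begin{equation}\label{half}
\delta^{-1}\Pcal_\delta(\chi_{Q^-})\to\frac12,\qquad\delta^{-1}\Qcal_\delta(\chi_{Q^-})\to\frac34\qquad\text{as }\delta\to0 .
\end{equation}
The next lemma says that no control has a larger ratio $\Qcal_\delta/\Pcal_\delta$ than this limit. Its proof starts from the subadditivity that Esedo\u glu and Otto \cite{EO} used to obtain approximate monotonicity for the heat kernel. For the resolvent, a suitable weight makes the monotonicity exact.

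\begin{lemma}\label{le:32}
For every control $\rho$ and every $\delta>0$ we have $2\Qcal_\delta(\rho)\le3\Pcal_\delta(\rho)$. Consequently $\delta\mapsto\delta^{-1}\Pcal_\delta(\rho)$ is nonincreasing.
\end{lemma}

\begin{proof}
Extend $\rho$ to $\R^n$ by even reflections. For $p_1,p_2,p_3\in[0,1]$ we have $p_1(1-p_3)\le p_1(1-p_2)+p_2(1-p_3)$. So the mean of $\rho(x)(1-\rho(x+\xi))$ over a period is a subadditive function of $\xi$. Take $\xi$ equal to $\delta r$ times a standard Gaussian vector, and average. It follows that
\[
\Theta(r):=\int_Q\rho\big(1-e^{\delta^2r^2\Delta/2}\rho\big)
\]
satisfies $\Theta(r+t)\le\Theta(r)+\Theta(t)$ for $r,t\ge0$. Since $\Rcal=\int_0^\infty e^{-t}e^{t\delta^2\Delta}dt$ and $\Rcal^2=\int_0^\infty te^{-t}e^{t\delta^2\Delta}dt$,
\begin{equation}\label{herm}
3\Pcal_\delta-2\Qcal_\delta=\int_0^\infty(3r-r^3)e^{-r^2/2}\,\Theta(r)\,dr .
\end{equation}
Consider the weight
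\[
\varpi(r,t):=rt(r+t)\exp\Big(-\frac23(r^2+rt+t^2)\Big).
\]
It is symmetric, it is positive for $r,t>0$, and it satisfies $\varpi(r,-r-t)=\varpi(r,t)$ and $\varpi(r,-t)=-\varpi(t,r-t)$. Therefore
\begin{align*}
0&\le\int_0^\infty\!\!\int_0^\infty\varpi(r,t)\big(\Theta(r)+\Theta(t)-\Theta(r+t)\big)\,dt\,dr\\
&=\int_0^\infty\Theta(r)\Big(2\int_0^\infty\varpi(r,t)\,dt-\int_0^r\varpi(t,r-t)\,dt\Big)dr=\int_0^\infty\Theta(r)\int_\R\varpi(r,t)\,dt\,dr .
\end{align*}
The substitution $t=\tau-r/2$ gives
\[
\int_\R\varpi(r,t)\,dt=re^{-r^2/2}\int_\R\Big(\tau^2-\frac{r^2}4\Big)e^{-2\tau^2/3}d\tau=\frac14\sqrt{\frac{3\pi}2}\,(3r-r^3)e^{-r^2/2}.
\]
So \eqref{herm} is nonnegative. Finally, $\delta\partial_\delta\Rcal=2(\Rcal^2-\Rcal)$, whence $\delta\partial_\delta\Pcal_\delta=2(\Qcal_\delta-\Pcal_\delta)\le\Pcal_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sign}(ii)]
Let $\alpha=1-a$. Since $\kappa=f(a)/a$, we have $\alpha\to0$ and $\kappa/(\lambda_0\alpha)\to1$ as $\kappa\to0$. Below, $o(1)$ refers to this limit and is uniform in $\eps$, $\rho$ and $n$. Write
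\[
f(1-t)=\lambda_0\Big(t-\frac\beta2t^2+\vartheta(t)\Big),\qquad\text{where }\vartheta(0)=\vartheta'(0)=\vartheta''(0)=0 .
\]
Put $u=1-\alpha z$ and $\delta=\eps/\sqrt{\lambda_0}$. Using $\kappa u=f(a)+\kappa\alpha(1-z)$, equation \eqref{P} becomes
\[
z-\delta^2\Delta z=\rho+\alpha\xi,\qquad\xi:=\frac\beta2(z^2-\rho)+\frac{\kappa}{\lambda_0\alpha}\rho(1-z)-\frac{\vartheta(\alpha z)-\rho\vartheta(\alpha)}{\alpha^2}.
\]
Let $S(z)=(1-\rho)z+\rho(1-z)$, so that $N_1=\alpha S(z)$. The last term of $\xi$ is bounded by $o(1)S(z)$. Also $|\xi|\le CS(z)$, with $C$ depending only on $f$. Since $\Rcal$ is a contraction in $L^1$,
\[
\|z-y\|_1\le C\alpha\int_QS(z).
\]
Now $\int_QS(y)=2\Pcal_\delta$ and $|S(z)-S(y)|\le|z-y|$. Hence $\int_QS(z)=(2+o(1))\Pcal_\delta$ and $\|z-y\|_1=o(1)\Pcal_\delta$. Integrating the equation and using $\int_Q(\rho-y^2)=\Qcal_\delta$, we obtain
\begin{equation}\label{weak}
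\Gcal_\eps(\rho;Q)=\alpha\int_Q(z-\rho)=\alpha^2\int_Q\xi=\alpha^2\Big((1+o(1))\Pcal_\delta(\rho)-\frac\beta2\Qcal_\delta(\rho)\Big).
\end{equation}
If $\beta>4/3$, then \eqref{half} and \eqref{weak} give $\Gcal_\eps(\chi_{Q^-};Q)<0$ for small $\kappa$ and $\eps$. So $\gamma<0$.

Let $\beta<4/3$. Since $\beta>0$, Lemma \ref{le:32} gives
\begin{equation}\label{weak2}
\Gcal_\eps(\rho;Q)\ge\alpha^2\Big(1-\frac{3\beta}4-o(1)\Big)\Pcal_\delta(\rho).
\end{equation}
For small $\kappa$, the right-hand side is at least a positive multiple of $\int_QN_1$. So $\gamma>0$ by Lemma \ref{le:int}.

It remains to compute $\sigma$. Let $\rho_k\to\chi_{Q^-}$ and $\delta_k\to0$. By monotonicity, $\liminf_k\delta_k^{-1}\Pcal_{\delta_k}(\rho_k)\ge\delta^{-1}\Pcal_\delta(\chi_{Q^-})$ for every $\delta>0$. By \eqref{half}, this lower limit is at least $1/2$. Thus \eqref{weak2} gives
\[
\sigma\ge\frac{\alpha^2}{2\sqrt{\lambda_0}}\Big(1-\frac{3\beta}4-o(1)\Big).
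\]
The choice $\rho_k=\chi_{Q^-}$ in \eqref{weak} gives the matching upper bound. The formula follows because $\alpha=(1+o(1))\kappa/\lambda_0$.
\end{proof}

\subsection{The logistic model}

We first compute the deficit of a flat interface, for any law satisfying \eqref{H}.

\begin{lemma}\label{le:flat}
Let $u_0\in(a,1)$ be the unique solution of $W_0(u_0)=W_1(u_0)$. Then
\[
\lim_{\eps\to0}\frac{\Gcal_\eps(\chi_{Q^-};Q)}\eps=\sigma_1:=\int_{u_0}^1\frac{1-t}{\sqrt{2W_0(t)}}\,dt-\int_a^{u_0}\frac{t-a}{\sqrt{2W_1(t)}}\,dt .
\]
In particular $\sigma\le\sigma_1$, and $\sigma_1<0$ implies $\gamma<0$.
\end{lemma}

\begin{proof}
The state has the form $U_L(x_n/\eps)$, where $L=1/(2\eps)$. Here $U_L$ minimizes the one-dimensional energy on $(-L,L)$, with unit diffusion and control $\chi_{\{x<0\}}$. Let $U$ be defined by $U(0)=u_0$, $U'=\sqrt{2W_1(U)}$ for $x<0$, and $U'=\sqrt{2W_0(U)}$ for $x>0$. By minimality,
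\[
\int_{-L}^LD(U_L)\le\int_\R D(U)<\infty .
\]
Every $C^1_{\rm loc}$ limit of $U_L$ is a solution on $\R$ with values in $[a,1]$ and finite energy. Its first integral therefore vanishes on each half-line, and this forces it to equal $U$. By the energy bound above, no energy escapes to infinity. Hence \eqref{dom} gives $\int_{-L}^LG(U_L)\to\int_\R G(U)$. Integrating by parts,
\[
\int_\R G(U)=\int_0^\infty(1-U)-\int_{-\infty}^0(U-a)=\sigma_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:log}]
For $b>0$, \eqref{H} holds with $a=0$, $\lambda_0=1$ and $\lambda_1=b$. We write $\gamma(b)$ for $\gamma$.

{\bf Step 1.} If $\gamma(b)\ge0$ and $\tilde b>b$, then $\gamma(\tilde b)>0$. Indeed, fix $\eps$ and $\rho$. Let $u\ge\tilde u$ be the states for $b$ and $\tilde b$, and let $\Gcal\ge0$ and $\tilde\Gcal$ be their deficits. Integrating the two equations and subtracting,
\[
(\tilde b-b)\int_Q\rho\tilde u\le C\int_Q(u-\tilde u)=C(\tilde\Gcal-\Gcal)\le C\tilde\Gcal .
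\]
Hence $\int_QN_1(\tilde u,\rho)=\tilde\Gcal+2\int_Q\rho\tilde u\le C\tilde\Gcal$, and Lemma \ref{le:int} proves the claim.

Set $b_*:=\inf\{b>0:\gamma(b)\ge0\}$. Then $\gamma(b)<0$ for $0<b<b_*$ and $\gamma(b)>0$ for $b>b_*$.

{\bf Step 2.} We show that $b_*\ge1/2$. Here $2W_0=(1-t)^2(\frac13+\frac{2t}3)$, $2W_1=t^2(b+\frac{2t}3)$ and $u_0=(3+3b)^{-1/2}$. Thus
\[
\sigma_1=\int_{u_0}^1\Big(\frac13+\frac{2t}3\Big)^{-1/2}dt-\int_0^{u_0}\Big(b+\frac{2t}3\Big)^{-1/2}dt ,
\]
which is strictly increasing in $b$. For $b=1/2$ we have $u_0=\sqrt2/3$, and both integrals equal $2-\sqrt2$. By Lemma \ref{le:flat}, $\gamma(b)<0$ for $b<1/2$.

{\bf Step 3.} We show that $b_*<1$. Let $b\in[1/2,1]$. We have $F=(1-\rho)u(1-u)-\rho u(b+u)$ and $\int_QF=0$, so
\[
\Gcal_\eps(\rho;Q)=\int_QN_2-(1-b)\int_Q\rho u .
\]
Testing the equation with $1-u$ and using Lemma \ref{le:int},
\[
b\int_Q\rho u\le\eps^2\int_Q|\nabla u|^2+\int_QN_2\le C\int_QN_2 .
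\]
The constant is uniform in $b\in[1/2,1]$, because $|F|\le2N_1$. For $b$ close to $1$ we get $\Gcal_\eps\ge\frac12\int_QN_2$, and hence $\gamma(b)>0$.

The last assertion of the theorem follows from Theorem \ref{th:alt}.
\end{proof}

\section{Dependence on $d$ under Gompertz growth}\label{se:mono}

The simulations in \cite{BGP} also indicate that the optimal value is monotone in $d$. For constant $s$ this holds for each control, on the whole range of diffusion rates.

\begin{proposition}
Let $f$ be as in Theorem \ref{th:gomp} and let $m\in\Mcal$ be nonconstant. Then $d\mapsto J_d(m)$ is strictly decreasing on $(0,\infty)$.
\end{proposition}

\begin{proof}
We may take $K=1$. Let $\mathcal L=-d\Delta+s\ln u+m+s$ with Neumann conditions. By \eqref{stab}, $\mathcal L\ge s$. So $\mathcal L$ is invertible and satisfies the maximum principle. By the implicit function theorem, $u$ is differentiable in $d$ and $\mathcal L\,\partial_du=\Delta u$.

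Let $p$ solve $\mathcal Lp=s$. Since $\mathcal Lu=su$, we have $u\le p\le u/a$. Moreover
\[
s\,\partial_dJ_d(m)=-\int_\Omega\nabla u\cdot\nabla p,\qquad-d\,\dv(u\nabla p-p\nabla u)=su(1-p).
\]
Testing the second identity with $\ln p$ gives
\[
s\,\partial_dJ_d(m)=-\int_\Omega u\,\frac{|\nabla p|^2}p-\frac sd\int_\Omega u\,(p-1)\ln p\le0 .
\]
Equality forces $p\equiv1$. Then $s\ln u+m=0$, so $\Delta u=0$, and both $u$ and $m$ are constant.
\end{proof}

\begin{remark}\label{rem:open}
The following questions are not settled here.
\begin{enumerate}[(a)]
\item Theorem \ref{th:alt} says nothing when $\gamma=0$. The critical cases $\beta=4/3$ and $b=b_*$, and the exact value of $b_*$, remain open.
\item The constant $\sigma$ is given by the cell formula \eqref{sigma}. We have proved that $0<\sigma\le\sigma_1$ when $\gamma>0$, and found its leading term for small $\kappa$. We do not know whether $\sigma=\sigma_1$ for the Gompertz law. The limiting shapes do not depend on the answer.
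\item Property \eqref{exact} is proved only for $a>0$. It does not describe the maximizers in a vanishing neighborhood of the interface.
\item The growth rate and the upper bound on the control are constant in this paper, whereas \cite{BGP} allows them to depend on $x$.
\end{enumerate}
\end{remark}

\end{document}
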